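# Hölder Calmness of Subdifferentials on Almost Every Translate of a Ball or a Submanifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a compact $k$-dimensional $C^2$ submanifold of $\mathbb R^n$. We study how the set $\partial f(x+A)$ reacts to shifts of $x$ and to uniform perturbations of the finite-valued convex function $f$. If $A$ is an $n$-dimensional ball or a hypersurface without boundary, this mapping is Hölder calm of every order below $1/(n+1)$, for every nominal function and almost every $x$. If $k=0,1,2,3$ and $k\le n-2$, the same holds below $1/2,\ 1/3,\ 1/4,\ 1/8$, respectively. These thresholds are optimal, the last one when $A$ has a flat piece. If $4\le k\le n-2$ and $A$ has a flat piece, then for a residual set of convex functions Hölder calmness of every order fails at almost every $x$. The positive results follow from estimates in measure that are uniform over functions with a given Lipschitz constant.

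*Keywords:* Convex functions, subdifferentials, Hausdorff excess, Hölder calmness, Sard type theorems.

*2020 Mathematics Subject Classification:* 49J53, 52A41, 26B25, 90C31.

## 1. Introduction

Write $\Gamma$ for the space of convex functions $f\colon\mathbb R^n\to\mathbb R$, with the topology of uniform convergence on bounded sets, and $\mathbb B$ for the closed Euclidean unit ball. To a nonempty compact set $A\subset\mathbb R^n$ we attach the mapping
$$\mathcal S_A(f,x):=\partial f(x+A)=\bigcup_{a\in A}\partial f(x+a).$$
Its values are compact but need not be convex: for $f=\|\cdot\|$ in the plane, a disc missing the origin is sent to an arc.

Let $e(X,Y):=\sup_{u\in X}d(u,Y)$ be the Hausdorff excess. Fix $\alpha$ with $A+\mathbb B\subset\alpha\mathbb B$, and put
$$\mu(f_0,x_0,\delta):=\sup\Big\{e\big(\mathcal S_A(f,x),\mathcal S_A(f_0,x_0)\big):\ f\in\Gamma,\ \max_{x_0+\alpha\mathbb B}|f-f_0|<\delta,\ \|x-x_0\|<\delta\Big\}.$$
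As in [3, Theorem 5.1], $\mathcal S_A$ is *$q$-Hölder calm* at $(f_0,x_0)$ if $\mu(f_0,x_0,\delta)=O(\delta^q)$ as $\delta\downarrow0$.

Beer, Cánovas, López and Parra [3] treat the case $A=\{0\}$. Their Theorem 3.4 states that, if $f_1,f_2\in\Gamma$ and $|f_1-f_2|\le\delta$ on $z+\sqrt\delta\,\mathbb B$, then
$$\partial f_1(z)\subset\partial f_2(z+\sqrt\delta\,\mathbb B)+4\sqrt\delta\,\mathbb B.\tag{1}$$
They deduce $(1/2)$-Hölder calmness wherever $\partial f_0$ is calm. By Mignot's differentiability theorem [9], this covers every $f_0$ and almost every $x_0$.

The estimates of [3] are expressed through images of balls under $\partial f$, and (1) compares the image of a set with the image of a larger one. We ask whether such images are themselves stable, with no enlargement and no hypothesis on $f_0$. Define the *critical order* $q(A)$ as the supremum of those $q\in\,]0,1]$ such that, for every $f_0\in\Gamma$, the mapping $\mathcal S_A$ is $q$-Hölder calm at $(f_0,x_0)$ for almost every $x_0$. We put $q(A):=0$ if there is no such $q$.

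From now on, $A$ is a compact $k$-dimensional $C^2$ submanifold, possibly with boundary. It has a *flat piece* if it coincides with an affine subspace near one of its points. We obtain the following values.

| Submanifold $A$ | $q(A)$ |
|---|---|
| $k=n$ (for instance $\mathbb B$), or $k=n-1$ without boundary | $1/(n+1)$ |
| $k=0,1,2$ and $k\le n-1$ | $1/2,\ 1/3,\ 1/4$ |
| $k=3\le n-2$, with a flat piece | $1/8$ |
| $4\le k\le n-2$, with a flat piece | $0$ |

For example, in $\mathbb R^6$ the unit ball has critical order $1/7$, a three-dimensional disc has $1/8$, and a four-dimensional disc has $0$.

The upper semicontinuity of the subdifferential and the inclusion (1) are extended to compact sets in [4, Section 2.2]. The set $\partial f(x+\mathbb B)$ is a set of approximately stationary points of $f^*-\langle x,\cdot\rangle$, and semicontinuity properties of such sets are studied in [2]. The closest quantitative result we know is due to Carlier, Delalande and Mérigot [5, Theorem 2.1]. They bound the size of the set where $\operatorname{diam}\partial f(x+s\mathbb B)\ge\varepsilon$, which gives the case $k=0$ of Proposition 4.1 below. We know of no earlier rate for arbitrary convex functions when $k\ge1$ and $n\ge2$.

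The problem is of Sard type. The Sard theorem for tame mappings [6] is not available here, and Sard properties of Lipschitz mappings can fail [1]. Our estimates combine Minty's parametrization [10], a theorem of Kronrod [8], and Vitushkin's idea of bounding tubes by counting components of sections (see [12]). Our examples adapt constructions of Whitney [11] and Kaufman [7].

Section 2 collects preliminary facts. Section 3 contains the main tool, a tube estimate for partial gradients of convex functions. Section 4 derives the Hölder estimates and Section 5 proves their optimality. Section 6 assembles the table.

## 2. Preliminaries and first results

We write $|E|$ for Lebesgue outer measure and $Q_r$ for the cube $[-r,r]^d$, the dimension being clear from the context. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1. On the modulus $\mu$

**Lemma 2.1.** *Let $s,\delta>0$. If $f_1,f_2\in\Gamma$ and $|f_1-f_2|\le\delta$ on $z+s\mathbb B$, then*
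$$\partial f_1(z)\subset\partial f_2(z+s\mathbb B)+(4\delta/s)\mathbb B.$$

*Proof.* Apply (1) to the functions $(s^2/\delta)f_i$, with $s^2$ in place of $\delta$. □

**Lemma 2.2.** *For each $\delta>0$, the function $\mu(\cdot,\cdot,\delta)$ is lower semicontinuous on $\Gamma\times\mathbb R^n$.*

*Proof.* For fixed $(f,x)$, the two constraints in the definition of $\mu$ are open conditions on $(f_0,x_0)$. For fixed $u$, the function $(f_0,x_0)\mapsto d(u,\partial f_0(x_0+A))$ is lower semicontinuous, because $A$ is compact and the subgradient inequality passes to the limit. □

### 2.2. On level sets in the plane

We need the following form of Kronrod's theorem [8], and include its short proof.

**Lemma 2.3.** *Let $\varphi\in C^\infty(\mathbb R^2)$ satisfy $\|D^2\varphi\|\le1$. For a regular value $t$, the number of components of $\{\varphi>t\}$ contained in $Q_4$ is at most*
$$K_\varphi(t):=\int_{\{\varphi=t\}\cap Q_4}\|\nabla\varphi\|^{-1}\,d\mathcal H^1.$$
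*Moreover, $\int_{\mathbb R}K_\varphi(t)\,dt\le64$.*

*Proof.* Such a component $W$ contains a local maximizer of $\varphi$, so $\|\nabla\varphi\|\le\operatorname{diam}W$ on $\operatorname{bd}W$. The length of $\operatorname{bd}W$ is at least $\operatorname{diam}W$. Hence $\operatorname{bd}W$ contributes at least $1$ to $K_\varphi(t)$. Distinct components have disjoint boundaries, since $t$ is regular. The last assertion follows from Sard's theorem and the coarea formula. □

## 3. A tube estimate for partial gradients

Let $\mathcal C(k,m)$ be the class of convex functions $h(\xi,v)$ on $\mathbb R^k\times\mathbb R^m$ with $1$-Lipschitz gradient. For such a function we write $P:=\nabla_vh$. We use the standard inequality
$$\|\nabla h(z')-\nabla h(z)\|^2\le\langle\nabla h(z')-\nabla h(z),z'-z\rangle.\tag{2}$$
In this section $m\ge1$, and constants depend only on $m$.

We have no bound on the second derivatives of $P$. The next lemma shows that, by convexity, its fibers nevertheless satisfy a bound of Kronrod type.

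**Lemma 3.1.** *Let $h\in\mathcal C(2,m)$ be smooth and strongly convex. Let $N(y)$ be the number of components of $P^{-1}(y)\cap Q_4$ that meet $Q_2$. Then $N$ has a measurable majorant whose integral over $\mathbb R^m$ is at most $C$.*

*Proof.* The fiber $P^{-1}(y)$ is the graph of a smooth mapping $V\colon\mathbb R^2\to\mathbb R^m$, where $V(\xi)$ minimizes $h(\xi,\cdot)-\langle y,\cdot\rangle$.

*Step 1: auxiliary functions.* For $1\le i\le m$, put
$$H_i(\xi,w):=\min\Big\{h(\xi,v)-\sum_{j\ne i}y_jv_j:\ v_i=w\Big\},\qquad\varphi_i^\pm(\xi):=H_i(\xi,\pm3)-H_i(\xi,\pm2).$$
These functions are smooth, jointly with $y$, and do not depend on $y_i$. The Hessian of $H_i$ is a Schur complement of $D^2h$, so it lies between $0$ and the identity. Hence $\|D^2\varphi_i^\pm\|\le1$.

The function $w\mapsto H_i(\xi,w)-y_iw$ is strictly convex, with minimizer $V_i(\xi)$. Therefore
$$\pm V_i(\xi)\le2\ \Rightarrow\ \varphi_i^\pm(\xi)>\pm y_i,\qquad\pm V_i(\xi)\ge3\ \Rightarrow\ \varphi_i^\pm(\xi)<\pm y_i.\tag{3}$$
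By the theorems of Sard and Fubini, we may discard a null set of $y$ and assume that each $\pm y_i$ is a regular value of $\varphi_i^\pm$.

*Step 2: components with a corner.* Put $Z(\xi):=(\xi,V(\xi))$. For $\rho\in[3,4]^{m+2}$, consider the compact set
$$\Omega:=\{\xi\in\mathbb R^2:\ |Z_j(\xi)|\le\rho_j,\ j=1,\dots,m+2\}.$$
Call a component $D$ of $\Omega$ *deep* if it contains a point $\xi_D$ with $Z(\xi_D)\in Q_2$. There are at least $N(y)$ deep components.

Call a point of $\Omega$ a *corner* if at least two of the defining inequalities are active there, and let $M(y,\rho)$ be the number of corners. The mappings $z\mapsto(P(z),z_i,z_j)$ from $Q_4$ to $\mathbb R^{m+2}$ have Jacobians bounded by $1$. The area formula therefore gives
$$\int_{[3,4]^{m+2}}\int_{\mathbb R^m}M(y,\rho)\,dy\,d\rho\le C.\tag{4}$$

*Step 3: components without a corner.* Let $D$ be a deep component without corners, and let $O$ be the unbounded component of $\mathbb R^2\setminus D$. The closed connected sets $\operatorname{cl}O$ and $\mathbb R^2\setminus O$ cover the plane. Since the plane is unicoherent, their intersection $\operatorname{bd}O$ is connected.

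We have $\operatorname{bd}O\subset D\cap\operatorname{bd}\Omega$. Thus $\operatorname{bd}O$ is covered by the pairwise disjoint closed sets $D\cap\{Z_j=\pm\rho_j\}$, and so lies in one of them.

The open set $G:=\mathbb R^2\setminus\operatorname{cl}O$ contains $\xi_D$, is contained in $\operatorname{conv}D\subset Q_4$, and has its boundary in $\operatorname{bd}O$. This boundary cannot lie on a line. Hence the active coordinate is one of the $V_i$, and $\pm V_i\ge3$ on $\operatorname{bd}G$ for some index $i$ and some sign. By (3), the component $W_D$ of $\{\varphi_i^\pm>\pm y_i\}$ containing $\xi_D$ lies in $G$.

Suppose that two different components $D,D'$ give the same index, the same sign, and $W_D=W_{D'}$. Then $D'$ meets $G$ and misses $\operatorname{bd}G$, so $D'\subset\operatorname{int}\operatorname{conv}D$. By symmetry, $D\subset\operatorname{int}\operatorname{conv}D'$. This is impossible for nonempty compact sets.

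Lemma 2.3 now yields, for every $\rho$,
$$N(y)\le M(y,\rho)+\sum_{i,\pm}K_{\varphi_i^\pm}(\pm y_i).$$
The function $N$ vanishes outside $P(Q_2)$, whose diameter is at most $C$. Average in $\rho$ and integrate over $y\in P(Q_2)$. The first term is controlled by (4). The others are controlled by Lemma 2.3, integrating first in $y_i$. □

**Proposition 3.2.** *Let $h\in\mathcal C(k,m)$ and $0<s\le1$. Then*
$$\big|(P(Q_1)+s\mathbb B)\setminus P(Q_4)\big|\le\begin{cases}Cs,&k\le2,\\ C\sqrt s,&k=3.\end{cases}$$

*Proof.* After adding dummy variables we may assume $k\in\{2,3\}$. The required bound is then $Cs^{2-k/2}$.

We may also assume that $h$ is smooth and strongly convex. Indeed, mollifying $h$ and taking convex combinations with $\frac12\|\cdot\|^2$ gives such functions $h_j\in\mathcal C(k,m)$ with $P_j\to P$ locally uniformly. Each point of the set in question belongs to $(P_j(Q_1)+2s\mathbb B)\setminus P_j(Q_4)$ for all large $j$. Fatou's lemma then gives the bound for $s\le1/2$, and the bound is trivial for $s>1/2$.

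Let $y\notin P(Q_4)$ satisfy $\|y-P(z)\|\le s$ for some $z=(\xi,v)\in Q_1$. Choose $\xi'\in Q_1\cap\sqrt s\,\mathbb Z^k$ with $\|\xi'-\xi\|^2\le ks$. Let $v'$ minimize $h(\xi',\cdot)-\langle y,\cdot\rangle$ on $[-2,2]^m$, and put $z':=(\xi',v')$.

The vector $\nu:=y-P(z')$ is nonzero and normal to $[-2,2]^m$ at $v'$. This cube contains $v+\mathbb B$, so $\|\nu\|\le\langle\nu,v'-v\rangle$. With $a:=\nabla_\xi h(z')-\nabla_\xi h(z)$, inequality (2) gives
$$\langle P(z)-P(z'),v'-v\rangle\le\langle a,\xi'-\xi\rangle-\|a\|^2\le\tfrac14\|\xi'-\xi\|^2.$$
Consequently,
$$\|\nu\|\le\langle y-P(z),v'-v\rangle+ks/4\le Cs.$$
Since $\nu\ne0$, at least one coordinate of $v'$ equals $\pm2$. We distinguish two cases.

*At least two coordinates equal $\pm2$.* Then $y$ is within $Cs$ of $P(\{\xi'\}\times F)$, where $F$ is an $(m-2)$-dimensional face of $[-2,2]^m$. As $P$ is $1$-Lipschitz, this neighborhood has measure at most $Cs^2$. There are at most $Cs^{-k/2}$ pairs $(\xi',F)$, so these $y$ form a set of measure at most $Cs^{2-k/2}$.

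*Exactly one coordinate $v'_j$ equals $\pm2$.* Then $\nu$ is parallel to the $j$-th axis. Freeze the variable $v_j$ at $v'_j$ and, if $k=3$, the variable $\xi_3$ at $\xi_3'$. There are at most $Cs^{1-k/2}$ ways of doing so. Each yields a smooth, strongly convex $\hat h\in\mathcal C(2,m-1)$, whose partial gradient $\hat P$ consists of the components of $P$ other than the $j$-th.

Write $y=(\hat y,y_j)$. The point $z'$, without its frozen coordinates, lies in $\hat P^{-1}(\hat y)\cap Q_2$. The $j$-th component of $P$ maps its connected component in $\hat P^{-1}(\hat y)\cap Q_4$ onto a compact interval $I$, and $\{\hat y\}\times I\subset P(Q_4)$. Thus $y_j\notin I$ and $d(y_j,I)\le Cs$.

For fixed $\hat y$, this confines $y_j$ to a set of measure at most $CsN(\hat y)$, with $N$ as in Lemma 3.1 for $\hat h$. (If $m=1$, there is no $\hat y$ and just one interval $I$.) By Lemma 3.1 and Fubini's theorem, each way of freezing contributes at most $Cs$. The total is again $Cs^{2-k/2}$. □

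## 4. Uniform Hölder type estimates

In this section $A$ is of one of the following types, which determine two numbers $p$ and $\theta$.

- **(a)** $k\le\min\{2,n-1\}$. Here $p=k+2$ and $\theta=1$.
- **(b)** $k=3\le n-2$. Here $p=8$ and $\theta=1/2$.
- **(c)** $k=n$, or $k=n-1$ and $A$ has no boundary. Here $p=n+1$ and $\theta=1$.

We fix $L,R>0$. Constants depend only on $n,A,L,R$.

**Proposition 4.1.** *Let $f\in\Gamma$ be $L$-Lipschitz, $s>0$ and $0<\varepsilon\le1$. Then the set*
$$E:=\{x\in R\mathbb B:\ e(\partial f(x+A+s\mathbb B),\partial f(x+A))>\varepsilon\}$$
*satisfies $|E|\le C(s\varepsilon^{1-p})^\theta$.*

*Proof.* Put $r:=c\varepsilon$ with $c$ small. We may assume $s\le r$, since otherwise the bound is trivial.

*Types (a) and (b).* The manifold $A$ is a finite union of $C^2$ images of $[-1,1]^k$, and it suffices to treat each piece. Composing with the sine in each variable, we may assume
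$$A=\gamma(\mathbb R^k)=\gamma(Q_2),$$
where $\gamma$ has bounded first and second derivatives.

Choose $M$ so that $\xi\mapsto\langle u,\gamma(\xi)\rangle+M\|\xi\|^2$ is convex whenever $\|u\|\le L$. Writing $f$ as the supremum of its affine minorants, we see that
$$F(\xi,x):=f(x+\gamma(\xi))+M\|\xi\|^2$$
is convex. The same representation shows that $u\in\partial f(x+\gamma(\xi))$ implies $(D\gamma(\xi)^Tu+2M\xi,\,u)\in\partial F(\xi,x)$. Conversely, the second component of any element of $\partial F(\xi,x)$ belongs to $\partial f(x+\gamma(\xi))$.

The conjugate $h:=(F+\frac12\|\cdot\|^2)^*$ belongs to $\mathcal C(k,n)$, and $\nabla h=(I+\partial F)^{-1}$. Let $P(z)$ and $U(z)$ be the $\mathbb R^n$-components of $\nabla h(z)$ and $z-\nabla h(z)$. Both mappings are $1$-Lipschitz, and
$$U(z)\in\partial f(P(z)+A)\quad\text{for all }z.$$
Moreover, each pair $(x',u)$ with $\|x'\|\le R+1$ and $u\in\partial f(x'+A)$ equals $(P(z),U(z))$ for some $z\in C\mathbb B$. Cover $C\mathbb B$ by at most $Cr^{-n-k}$ cubes $z_i+Q_r$.

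Let $x\in E$. There are $x'\in x+s\mathbb B$ and $u\in\partial f(x'+A)$ with $d(u,\partial f(x+A))>\varepsilon$. The corresponding $z$ lies in some cube $z_i+Q_r$. If $x=P(\tilde z)$ with $\tilde z\in z_i+Q_{4r}$, then $U(\tilde z)\in\partial f(x+A)$ and $\|U(\tilde z)-u\|\le5r\sqrt{n+k}\le\varepsilon$, a contradiction. Hence
$$x\in\big(P(z_i+Q_r)+s\mathbb B\big)\setminus P(z_i+Q_{4r}).$$
Proposition 3.2, applied to $r^{-2}h(z_i+r\,\cdot)$, bounds the measure of this set by $Cr^n(s/r)^\theta$. Summing over $i$ gives $|E|\le Cr^{-k}(s/r)^\theta$, which is the claim.

*Type (c).* The mappings $J:=(I+\partial f)^{-1}$ and $I-J$ are $1$-Lipschitz. Cover $A+(R+L+1)\mathbb B$ by at most $Cr^{-n}$ cubes $z_i+Q_r$. The sets $K_i:=J(z_i+Q_r)$ are compact and connected, with diameter at most $2r\sqrt n$.

Let $x\in E$, and take $z\in x+A+s\mathbb B$ and $u\in\partial f(z)$ with $d(u,\partial f(x+A))>\varepsilon$. If $z+u$ lies in the $i$-th cube, then $z\in K_i$. As above, $K_i$ cannot meet $x+A$. Let $\Sigma$ be $\operatorname{bd}A$ if $k=n$, and $A$ otherwise. Then $K_i-x$ misses $\Sigma$ but comes within $s$ of it.

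Let $\nu$ be a continuous unit normal field on $\Sigma$, and $\varrho$ the corresponding signed distance near $\Sigma$. By connectedness, $\varrho$ has constant sign on $K_i-x$. So its minimum or its maximum on $K_i-x$ lies in $[-s,s]$.

Fix $b\in K_i$ and use tubular coordinates $b-x=a+t\nu(a)$, where $a\in\Sigma$ and $|t|\le(1+2\sqrt n)r$. If $c$ is small, the functions
$$t\mapsto\varrho\big(w-b+a+t\nu(a)\big),\qquad w\in K_i,$$
have derivative at least $1/2$ on this range. Their minimum and maximum therefore also increase at rate at least $1/2$. For each $a$, this confines $t$ to a set of measure at most $8s$. Thus each $i$ accounts for a set of $x$ of measure at most $Cs$, and $|E|\le Csr^{-n}$. □

**Theorem 4.2.** *Let $A$ be of type (a), (b) or (c), and let $f_0\in\Gamma$ be $L$-Lipschitz on $(R+\alpha)\mathbb B$. For all $\delta>0$ and $0<\varepsilon\le1$,*
$$\big|\{x_0\in R\mathbb B:\ \mu(f_0,x_0,\delta)>\varepsilon\}\big|\le C\,(\delta\varepsilon^{-p})^\theta.$$

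*Proof.* Only the values of $f_0$ on $(R+\alpha)\mathbb B$ matter, so we may replace $f_0$ by a convex $L$-Lipschitz extension of this restriction. Put $s:=8\delta/\varepsilon$. If $2s>1$, the bound is trivial. Otherwise, for every $(f,x)$ admitted in the definition of $\mu$, Lemma 2.1 gives
$$\partial f(x+A)\subset\partial f_0(x_0+A+2s\mathbb B)+(\varepsilon/2)\mathbb B.$$
Now apply Proposition 4.1 with $2s$ and $\varepsilon/2$. □

Since the constant is uniform in the nominal function, we also obtain a two-sided estimate for the Hausdorff distance $d_H$.

**Corollary 4.3.** *Let $A$ be of type (a), (b) or (c), and let $0<\delta\le1$. Suppose that, on $(R+\alpha)\mathbb B$, the functions $f_1,f_2\in\Gamma$ are $L$-Lipschitz and $|f_1-f_2|\le\delta$. Then*
$$\int_{R\mathbb B}d_H\big(\partial f_1(x+A),\partial f_2(x+A)\big)\,dx\le C\delta^{1/p}.$$

*Proof.* The integrand is at most $2L$, and at most $\max_i\mu(f_i,x,2\delta)$. By Theorem 4.2, the integral is at most
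$$C\delta^{1/p}+C\int_{\delta^{1/p}}^1(\delta\varepsilon^{-p})^\theta\,d\varepsilon+C\delta^\theta.$$
This is at most $C\delta^{1/p}$, because $p\theta\ge2$. □

**Corollary 4.4.** *Let $A$ be of type (a), (b) or (c), and let $f_0\in\Gamma$. For almost every $x_0$,*
$$\mu(f_0,x_0,\delta)=O\Big(\big(\delta\log^3(1/\delta)\big)^{1/p}\Big)\quad\text{as }\delta\downarrow0.$$

*Proof.* Apply Theorem 4.2 with $\delta=2^{-j}$ and $\varepsilon=(j^32^{-j})^{1/p}$, for large $j$. The exceptional sets have measure at most $Cj^{-3/2}$. The Borel–Cantelli lemma and the monotonicity of $\mu$ in $\delta$ give the claim on $R\mathbb B$, and $R$ is arbitrary. □

## 5. Optimality of the exponents

Call $g\in\Gamma$ *regular* if, for some $\lambda,\Lambda>0$, the function $g-\lambda\|\cdot\|^2$ is convex and $\nabla g$ is $\Lambda$-Lipschitz. Regular functions are dense in $\Gamma$, as one sees by adding small quadratics to Moreau envelopes. We shall add to $g$ many small kinks, which $x+A$ narrowly misses.

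**Lemma 5.1.** *Let $g$ be regular, $M\ge1$ and $\varepsilon,\sigma\in\,]0,1]$. Let $\Psi\colon\mathbb R^n\to\mathbb R^d$ be smooth, with $\|D^j\Psi\|\le M\varepsilon^{2-j}$ for $j=0,1,2$. Then $f:=g+(\lambda/M)\|\Psi\|$ belongs to $\Gamma$. Suppose further that $x$ and $\bar z$ satisfy:*

1. *$\Psi(\bar z)=0$, and $\|D\Psi(\bar z)^T\zeta\|\ge\varepsilon/M$ for all unit vectors $\zeta$;*
2. *$d(\bar z,x+A)\le\sigma\varepsilon$;*
3. *$\Psi$ has no zero in $(x+A)\cap(\bar z+\frac\varepsilon8\mathbb B)$.*

*Then $\mu(f,x,C\sigma\varepsilon^2)>c\varepsilon$, where $c,C$ depend only on $\lambda,\Lambda,M$.*

*Proof.* Since $\|\Psi\|=\max_{\|\zeta\|=1}\langle\zeta,\Psi\rangle$, the function $f-\frac\lambda2\|\cdot\|^2$ is convex. Since $f\ge g$ with equality at $\bar z$, the vector $u:=\nabla g(\bar z)$ belongs to $\partial f(\bar z)$.

Take $z'\in x+A$ with $\|z'-\bar z\|\le\sigma\varepsilon$. Then
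$$\eta:=f(z')-f(\bar z)-\langle u,z'-\bar z\rangle\le(\Lambda+\lambda)\sigma\varepsilon^2.$$
The function $\tilde f:=\max\{f,\ f(z')+\langle u,\cdot-z'\rangle\}$ satisfies $f\le\tilde f\le f+\eta$ and $u\in\partial\tilde f(x+A)$. It remains to show that $d(u,\partial f(x+A))>c\varepsilon$.

Let $z\in x+A$ and $w\in\partial f(z)$. Strong convexity gives $\|w-u\|\ge\lambda\|z-\bar z\|$, which suffices if $\|z-\bar z\|>\varepsilon/8$. Otherwise $\Psi(z)\ne0$, so $w=\nabla g(z)+(\lambda/M)D\Psi(z)^T\zeta$ for a unit vector $\zeta$. Hence
$$\|w-u\|\ge\frac{\lambda\varepsilon}{M^2}-(\lambda+\Lambda)\|z-\bar z\|\ge\frac{\lambda\varepsilon}{M^2}-\frac{\lambda+\Lambda}{\lambda}\|w-u\|,$$
and the claim follows. □

In codimension at least two, the kinks can follow a tree. The following is a finite version of the constructions in [7, 11].

**Lemma 5.2.** *Let $k\ge3$, $\beta\ge0$ and $\beta>2-k/2$. For every $\sigma\in\,]0,1]$ there is a smooth $\phi\colon\mathbb R^k\to[0,\frac12]^2$, supported in $\operatorname{int}Q_{1/8}$, whose range $T$ is a finite union of segments, such that*
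$$\|\phi\|_{C^2}\le C,\qquad|T+\sigma\mathbb B|\ge c\sigma^\beta.$$
*The constants depend only on $k$ and $\beta$.*

*Proof.* For an integer $N$, put $b:=8N^2$ and $\kappa:=\min\{N^k,b^2\}$. By the assumptions on $\beta$, we can fix $N$ so large that $\kappa\ge b^{2-\beta}$.

Divide $Q:=Q_{1/8}$ into $N^k$ equal cubes. Let $S_i$ be the homothety of ratio $1/(2N)$ that maps $Q$ onto the concentric half of the $i$-th cube. Choose smooth functions $\chi_i\colon\mathbb R^k\to[0,1]$, supported in the interior of the $i$-th cube and equal to $1$ on $S_i(Q)$. Choose vectors $a_i\in\{0,\dots,b-1\}^2$ taking $\kappa$ distinct values. The range of $\phi_0:=\sum_i\chi_ia_i$ is the union of the segments $[0,a_i]$.

For a word $I=(i_1,\dots,i_j)$, put $S_I:=S_{i_1}\circ\dots\circ S_{i_j}$, the empty word giving the identity. Take $J\ge1$ with $b^{-J}\le\sigma\le b^{1-J}$, and define
$$\phi:=\frac12\sum_{j=1}^Jb^{-j}\sum_{|I|=j-1}\phi_0\circ S_I^{-1}.$$
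The summands of level $j$ have disjoint supports, so this level has $C^2$ norm at most $Cb^{-j}(2N)^{2j}=C2^{-j}$. On each cube $S_I(Q)$ with $|I|=j-1$, all earlier levels are constant. It follows that $T$ is a finite union of segments.

On $S_I(Q)$ with $|I|=J$, the value of $\phi$ is $\frac12\sum_jb^{-j}a_{i_j}$. These values are $\kappa^J$ distinct points of the lattice $\frac12b^{-J}\mathbb Z^2$. Therefore
$$|T+\sigma\mathbb B|\ge c\kappa^Jb^{-2J}\ge cb^{-\beta J}\ge c\sigma^\beta.\qquad\square$$

We consider two settings, each with parameters $\ell$ and $\beta$.

- **(I)** $\ell:=\min\{k,n-1\}\ge1$ and $\beta:=1$.
- **(II)** $A$ has a flat piece, $3\le\ell:=k\le n-2$, and $\beta$ is as in Lemma 5.2.

**Proposition 5.3.** *In either setting, let $g$ be regular. There are $c,C>0$ with the following property. For all small $\varepsilon>0$, all $\sigma\in\,]0,1/8]$ and all $R>0$, there is $f\in\Gamma$ with $|f-g|\le C\varepsilon^2$ and*
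$$\big|\{x\in R\mathbb B:\ \mu(f,x,C\sigma\varepsilon^2)\le c\varepsilon\}\big|\le|R\mathbb B|\exp(-c\sigma^\beta\varepsilon^{-\ell}).$$

*Proof.* Put $m:=1$ in (I) and $m:=2$ in (II). We use orthonormal coordinates $(\xi,y,w)\in\mathbb R^\ell\times\mathbb R^m\times\mathbb R^{n-\ell-m}$.

In (I), choose the $\xi$-space tangent to $A$ at a non-boundary point, so that the projection of $A$ on it contains a ball. Set $\psi(\xi,y):=(\xi,\sin\pi y)$.

In (II), choose the $\xi$-space parallel to the flat piece. Set $\psi(\xi,y):=\sin\pi(y-\phi(\xi))$, componentwise, with $\phi$ from Lemma 5.2.

Fix a smooth $\chi$ on $\mathbb R^\ell$, supported in $\operatorname{int}Q_{1/2}$ and equal to $1$ on $Q_{1/4}$. Let $t_i$, $i\in\mathbb Z^\ell$, be independent and uniformly distributed in $[0,1]^m$. Define
$$\Psi(\xi,y,w):=\varepsilon^2\sum_{i\in\mathbb Z^\ell}\chi(\xi/\varepsilon-i)\,\psi(\xi/\varepsilon-i,\ y/\varepsilon-t_i).$$
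The derivative bounds of Lemma 5.1 hold with $M\ge1$ independent of $\varepsilon$, $\sigma$ and the $t_i$. Let $f$ be the function given by that lemma.

Fix $x$. We exhibit at least $c\varepsilon^{-\ell}$ independent events, each of probability at least $c\sigma^\beta$ and each providing a point $\bar z$ as in Lemma 5.1.

*Setting (I).* For at least $c\varepsilon^{-\ell}$ indices $i$, the set $x+A$ has points with $\xi=\varepsilon i$. Among these points choose $(\varepsilon i,y_i,w_i)$ with $y_i$ maximal. With probability $\sigma$, the set $\varepsilon(t_i+\mathbb Z)$ has a point $\bar y\in\,]y_i,y_i+\sigma\varepsilon]$. Then $\bar z:=(\varepsilon i,\bar y,w_i)$ satisfies conditions 1 and 2. Every zero of $\Psi$ within $\varepsilon/8$ of $\bar z$ has $\xi=\varepsilon i$ and $y=\bar y>y_i$, so condition 3 also holds.

*Setting (II).* The set $x+A$ coincides with $\mathbb R^k\times\{(y_0,w_0)\}$ in a ball of fixed radius $2r$ around some point $(\xi_0,y_0,w_0)$. For each $i$ with $\|\varepsilon i-\xi_0\|\le r$, consider the event
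$$y_0/\varepsilon-t_i\in\big((T+\sigma\mathbb B)\setminus T\big)+\mathbb Z^2.$$
The set $T$ is null, and $T+\sigma\mathbb B$ lies in a square of side less than $1$. So this event has probability at least $c\sigma^\beta$, and it implies $y_0/\varepsilon-t_i\notin T+\mathbb Z^2$.

When it occurs, choose $\xi^*\in Q_{1/8}$ and $j\in\mathbb Z^2$ with $\|y_0/\varepsilon-t_i-j-\phi(\xi^*)\|\le\sigma$. Then
$$\bar z:=\big(\varepsilon(i+\xi^*),\ \varepsilon(t_i+j+\phi(\xi^*)),\ w_0\big)$$
satisfies conditions 1 and 2. For small $\varepsilon$, the points of $x+A$ within $\varepsilon/8$ of $\bar z$ have $y=y_0$ and $\chi(\xi/\varepsilon-i)=1$. A zero of $\Psi$ among them would give $y_0/\varepsilon-t_i\in T+\mathbb Z^2$. This proves condition 3.

In both settings, the probability that $\mu(f,x,C\sigma\varepsilon^2)\le c\varepsilon$ is at most $\exp(-c\sigma^\beta\varepsilon^{-\ell})$. By Lemma 2.2, this condition is jointly measurable in $x$ and the $t_i$. Fubini's theorem gives a suitable choice of the $t_i$. □

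**Theorem 5.4.** *Each of the following statements holds for all $f_0$ in a residual subset of $\Gamma$, at almost every $x_0$.*

1. *If $k\ge1$ and $n\ge2$, then $\mathcal S_A$ is not $q$-Hölder calm at $(f_0,x_0)$ for any $q>1/(\min\{k,n-1\}+2)$.*
2. *If $k=3\le n-2$ and $A$ has a flat piece, the same is true for any $q>1/8$.*
3. *If $4\le k\le n-2$ and $A$ has a flat piece, the same is true for any $q>0$.*
4. *If $5\le k\le n-2$, $A$ has a flat piece, and $\omega$ is a positive function fixed in advance with $\omega(\delta)\to0$ as $\delta\downarrow0$, then*
$$\limsup_{\delta\downarrow0}\mu(f_0,x_0,\delta)/\omega(\delta)=+\infty.\tag{5}$$

*Proof.* Work in setting (I) or (II), and let $\omega$ be a positive function. Suppose that, for every $C>0$, one can choose $\sigma=\sigma(\varepsilon)\in\,]0,1/8]$ such that
$$\sigma^\beta\varepsilon^{-\ell}\to\infty\quad\text{and}\quad\omega(C\sigma\varepsilon^2)/\varepsilon\to0\qquad\text{as }\varepsilon\downarrow0.\tag{6}$$
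For $j\in\mathbb N$, put
$$B_j(f):=\{x\in j\mathbb B:\ \mu(f,x,\delta)>j\,\omega(\delta)\text{ for some }\delta\in\,]0,1/j[\,\},$$
$$G_j:=\{f\in\Gamma:\ |j\mathbb B\setminus B_j(f)|<2^{-j}\}.$$
The set $G_j$ is open by Lemma 2.2 and Fatou's lemma. It is dense by Proposition 5.3 and (6). As $\Gamma$ is completely metrizable, $\bigcap_jG_j$ is a dense $G_\delta$ set. For $f_0$ in it, the Borel–Cantelli lemma gives (5) at almost every $x_0$.

Now let $\beta>0$ and $\omega(\delta)=\delta^q$, with $q>\beta/(2\beta+\ell)$. Condition (6) holds with $\sigma=\varepsilon^\tau$, where $0<\tau<\ell/\beta$ and $q(2+\tau)>1$. In setting (I) the threshold $\beta/(2\beta+\ell)$ equals $1/(\ell+2)$. In setting (II) it tends to $1/8$ as $\beta\downarrow1/2$ when $k=3$, and to $0$ as $\beta\downarrow0$ when $k\ge4$. Intersecting over rational $q$ proves statements 1–3.

If $k\ge5$, we may take $\beta=0$. Then (6) holds whenever $\sigma(\varepsilon)$ tends to zero fast enough, which proves statement 4. □

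**Remark 5.5.** The cases $k=0$ and $n=1$ are covered by a simpler example. Let $f_0=\frac12\|\cdot\|^2$, let $z$ maximize the first coordinate on $x_0+A$, and put $u:=z+(t,0,\dots,0)$ with $t>0$. The function $\max\{f_0,\ f_0(z)+\langle u,\cdot-z\rangle\}$ is within $t^2/2$ of $f_0$ and has the subgradient $u$ at $z$. Since $d(u,\partial f_0(x_0+A))\ge t$, we always have $q(A)\le1/2$.

## 6. Conclusions

Corollary 4.4 bounds the critical order from below, while Theorem 5.4 and Remark 5.5 bound it from above. Together they give the result announced in Section 1.

**Theorem 6.1.** *Let $A$ be a nonempty compact $k$-dimensional $C^2$ submanifold of $\mathbb R^n$, possibly with boundary. Then*
$$q(A)=\begin{cases}1/(n+1),&\text{if }k=n,\text{ or if }k=n-1\text{ and }A\text{ has no boundary},\\ 1/(k+2),&\text{if }k\le\min\{2,n-1\},\\ 1/8,&\text{if }k=3\le n-2\text{ and }A\text{ has a flat piece},\\ 0,&\text{if }4\le k\le n-2\text{ and }A\text{ has a flat piece}.\end{cases}$$

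In the first three cases the critical exponent itself is attained in measure (Theorem 4.2) and in the mean (Corollary 4.3). Pointwise, Corollary 4.4 loses a logarithmic factor, and we have not decided whether some loss is necessary for $k\ge1$.

Two classes of manifolds are not covered by Theorem 6.1. The first consists of hypersurfaces with boundary when $n\ge4$. The second consists of manifolds without flat pieces when $3\le k\le n-2$; for those with $k=3$, our results give $1/8\le q(A)\le1/5$.
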